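\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\bff}{{\boldsymbol f}}
\newcommand{\bfg}{{\boldsymbol g}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Kn}{{\mathcal K}_{\nu}}
\newcommand{\Elin}{{\mathcal E}_{\rm lin}}
\newcommand{\Ecov}{{\mathcal E}_{\rm cov}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{The optimal linear filter in Hilbert space and the arithmetic of the input distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bff$ and $\bfg$ be random functions in Hilbert space that are generated linearly by one sequence of independent, identically distributed coefficients. We ask whether the filter $E_{\bfg\bff}{E_{\bff\bff}}^{\dag}$ still gives the best estimate of $\bfg$ from $\bff$ when every linear operator with a finite mean square error is allowed to compete. We prove that it does so for all systems if and only if the distribution of the coefficients is not carried by a Borel subfield of $\C$ other than $\R$ and $\C$. When the condition fails, almost every finite moving average is inverted exactly by a Borel linear filter, although the covariance formula may recover an arbitrarily small part of the signal. The same condition decides when the linear subspaces of probability one have intersection $\ell^2$. An example compares three inputs to a single system.
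\end{abstract}

\section{Introduction}
\label{intro}

Suppose that a random function $\bfg$ is to be estimated by applying a linear operator to the realizations of a second random function $\bff$. In finite dimensions the best operator is $E_{\bfg\bff}{E_{\bff\bff}}^{\dag}$, and so only the covariances matter. Howlett and Torokhti \cite{ht} carried this formula over to Hilbert space, where it may define an unbounded operator, and compared it with the operators $T{E_{\bff\bff}}^{\dag}$ for bounded $T$. Once some unbounded filters have been admitted it is natural to admit them all.

\begin{prob}
\label{p1}
Let $H,K$ be complex Hilbert spaces and let $\bff\in L^2(\Omega,H)$ and $\bfg\in L^2(\Omega,K)$ have zero mean. Call a linear operator $X:D(X)\subseteq H\rightarrow K$ an admissible filter if $\bff\in D(X)$ almost surely and $X\bff\in L^2(\Omega,K)$. Decide whether an admissible filter can make $\E[\|X\bff-\bfg\|^2]$ smaller than the error given by the covariance formula. $\hfill\Box$
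\end{prob}

The usual orthogonality argument does not settle the matter. It applies to bounded filters and their mean square limits, and an admissible filter need not be such a limit. We study the problem for input retrieval in a linear system with independent, identically distributed Fourier coefficients. This is the setting of the example in \cite{ht}. The answer turns out to depend on the field of numbers generated by the values of the coefficients.

\subsection{The input retrieval model.}

Let $\nu$ be a Borel probability measure on $\C$ with zero mean and variance $\sigma^2\in(0,\infty)$. Distributions on $\R$ are included. Let $\Omega=\C^{\N}$ and let $\mu$ be the completion of the product measure $\nu^{\N}$. We write $\omega=(\omega_j)$ for an outcome and $e_j$ for the standard basis vectors. For a Hilbert--Schmidt operator $C$ on $\ell^2$ with values in a Hilbert space we denote the Hilbert--Schmidt norm by $\|C\|_2$ and define
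$$
\wt Cx=\sum_{j=1}^{\infty}x_j\,Ce_j
$$
on the subspace $D(\wt C)\subseteq\Omega$ where the series converges in norm.

A {\em system} is a pair of Hilbert--Schmidt operators $A:\ell^2\rightarrow H$ and $B:\ell^2\rightarrow K$. The observable and unobservable functions are $\bff(\omega)=\wt A\omega$ and $\bfg(\omega)=\wt B\omega$. As in \cite{ht}, let $\bff_n$ be the projection of $\bff$ onto the first $n$ eigenvectors of $E_{\bff\bff}$. The {\em covariance estimate} $\widehat{\bfg}$ is the mean square limit of $E_{\bfg\bff}{E_{\bff\bff}}^{\dag}\bff_n$. We shall compare
$$
\Ecov(A,B)=\E[\|\widehat{\bfg}-\bfg\|^2]\quad\mbox{and}\quad
\Elin(A,B)=\inf_{X\ {\rm admissible}}\E[\|X\bff-\bfg\|^2].
$$
We will see that $\Elin\leq\Ecov$, that the infimum is attained by a Borel measurable filter, and that
\begin{equation}
\label{ecov}
\Ecov(A,B)=\sigma^2\|BP\|_2^2
\end{equation}
where $P$ is the orthogonal projection onto the null space $N(A)\subseteq\ell^2$.

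\subsection{A typical application---inversion of a moving average.}

Each polynomial $p(z)=p_0+\cdots+p_dz^d$ of degree $d\geq1$ defines a Hilbert--Schmidt operator $A_p:\ell^2\rightarrow\ell^2$ by
$$
(A_px)_k=(p_0x_k+p_1x_{k+1}+\cdots+p_dx_{k+d})/k.
$$
Write $u_z=(1,z,z^2,\ldots)$. If $p(z)=0$ and $|z|<1$ then $u_z\in N(A_p)$, and the covariance estimate loses the component of the input along $u_z$. Problem~\ref{p1} asks whether every linear filter must lose it.

\section{The main results}
\label{mr}

\begin{defn}
The distribution $\nu$ is {\em thin} if $\nu(F)=1$ for some subfield $F\subseteq\C$ which is a Borel set and is neither $\R$ nor $\C$. Otherwise $\nu$ is {\em thick}. $\hfill\Box$
\end{defn}

Thus a real distribution is thin exactly when it is carried by a proper Borel subfield of $\R$. Discrete distributions are thin. Distributions with a density are thick, and so is the Cantor distribution. Our principal result is the following dichotomy.

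\begin{thm}
\label{main}
The equality $\Elin(A,B)=\Ecov(A,B)$ holds for every system if and only if $\nu$ is thick. More precisely:
\begin{enumerate}
\item[(a)] If $\nu$ is thick then, for every system, each optimal admissible filter satisfies $X\bff=\widehat{\bfg}$ almost surely.
\item[(b)] If $\nu$ is thin then there is a set $Z\subseteq\C$ of zero area such that $\Elin(A_p,B)=0$ for every $B$ and every $p$ with no root in $Z$. Given $B$ and $\epsilon>0$, such a polynomial can be chosen with $\Ecov(A_p,B)>\E[\|\bfg\|^2]-\epsilon$. There is also a system in which $\bfg\neq0$ and $E_{\bfg\bff}=0$, and yet $\bfg=X\bff$ almost surely for an admissible $X$. $\hfill\Box$
\end{enumerate}
\end{thm}

Call a linear subspace $L\subseteq\Omega$ {\em full} if $\mu(L)=1$. The intersection $\Kn$ of all full subspaces is the {\em kernel} of $\mu$. Equivalently, $a\in\Kn$ if and only if $a$ lies in the linear span of every set of probability one. Theorem~\ref{main} rests on the next two results.

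\begin{thm}
\label{kernel}
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] The distribution $\nu$ is thick.
\item[(ii)] There are constants $c_1,\ldots,c_k\in\C$ and random variables $\xi_1,\ldots,\xi_k$, possibly dependent and each with distribution $\nu$, such that $\sum_i c_i\xi_i$ is uniformly distributed on the unit disc.
\item[(iii)] $\Kn=\ell^2$.
\end{enumerate}
If $\nu$ is discrete then $\Kn$ is the space $c_{00}$ of finitely supported sequences. $\hfill\Box$
\end{thm}

\begin{thm}
\label{formula}
Let $\nu$ be thick or thin and let $R$ be the orthogonal projection of $\ell^2$ onto the closure of $\Kn\cap N(A)$. Then
\begin{equation}
\label{elin}
\Elin(A,B)\geq\sigma^2\|BR\|_2^2.
\end{equation}
Equality holds whenever the null space of $\wt A$ is finite dimensional, and in particular for every moving average. $\hfill\Box$
\end{thm}

\section{Structure of the paper}

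Section~\ref{pw} describes related work and the sources of our methods. Section~\ref{pre} contains the proof of (\ref{ecov}), a lemma on subfields and a lemma on marginals. In Section~\ref{af} we show that an optimal admissible filter exists and describe the square-integrable linear functionals of the input. The central argument is in Section~\ref{kid}, where we prove Theorem~\ref{kernel}. Theorems~\ref{formula} and~\ref{main} follow in Section~\ref{sol}. Section~\ref{tests} gives tests for thickness and shows that thickness is not determined by the dimension of $\nu$. Section~\ref{he} works through an example.

\section{Previous work}
\label{pw}

The covariance formula was established in Hilbert space, for bounded ${E_{\bff\bff}}^{\dag}$, by Fomin and Ruzhansky \cite{fr} and by Howlett, Pearce and Torokhti \cite{hpt}. The unbounded case is the subject of \cite{ht}. Klebanov, Sprungk and Sullivan \cite{kss} define the linear conditional expectation as the projection onto the mean square closure of the outputs of bounded affine filters. They also introduce the class of all linear operators with square-integrable output and show that limits of bounded linear filters are realized in it \cite[Definition 3.1 and Proposition 3.2]{kss}, but their minimization is over the closure. For Gaussian inputs the covariance estimate is the conditional expectation and so cannot be improved. See Mandelbaum \cite{man} for its description as a measurable linear transformation. Outside the Gaussian case a measurable linear functional need not be a limit of continuous ones \cite{kan,urb}.

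Kernels of measures were studied by Hoffmann-J{\o}rgensen \cite{hj} and Borell \cite{bor}. Hoffmann-J{\o}rgensen determined the {\em Lusin kernel} of a product measure, in which one intersects only those subspaces that contain compact convex sets of probability arbitrarily close to one. See also \cite{ot}. Problem~\ref{p1} requires the kernel without this convexity restriction. That this kernel can be small for discrete distributions is elementary, and we claim no novelty for that observation. We know of no earlier necessary and sufficient condition for $\Kn=\ell^2$.

The closest analogue is a theorem of Shepp \cite{she}. For real $\nu$ the measure $\mu$ is singular to one of its real $\ell^2$ translates if and only if $\nu$ has infinite Fisher information. Now $a\notin\Kn$ precisely when some linear functional vanishes on a full subspace and equals one at $a$, and hence recovers $t$ from $\omega+ta$ without error. Theorem~\ref{kernel} is therefore the counterpart of Shepp's theorem for linear procedures, with thickness in place of finite Fisher information.

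Edgar and Miller \cite{em} proved that a Borel subring of $\C$ either has Hausdorff dimension zero or equals $\R$ or $\C$. The real case, a problem of Erd\H{o}s and Volkmann, was also solved by Bourgain \cite{bou}. We borrow from \cite{em} the idea of projecting a Cartesian power, and we use Kaufman's Fourier method \cite{kau} for the projection. Lemma~\ref{marg} is a special case of marginal duality \cite{kel}, and the translation estimate in Section~\ref{thick} is the Hellinger calculation used in \cite{she}. The use of rational independence to separate discrete signals is familiar in communication theory \cite{mot}. We include proofs of the versions that our three theorems need.

\section{Preliminaries}
\label{pre}

We use two standard facts repeatedly. A set of probability one in $\C$ or $\Omega$ contains a $\sigma$-compact set of probability one, and the linear span of a $\sigma$-compact set is $\sigma$-compact. We also use the theorem of Steinhaus: if $W\subseteq\R^n$ has positive Lebesgue measure then $W-W$ is a neighbourhood of the origin.

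\subsection{The covariance estimate.}

If $C$ is Hilbert--Schmidt then the partial sums of $\wt C\omega$ form an $L^2$-bounded martingale. Hence $D(\wt C)$ is full and
\begin{equation}
\label{iso}
\E[\|\wt C\omega\|^2]=\sigma^2\|C\|_2^2.
\end{equation}
Moreover $\wt C=C$ on $\ell^2$. The definitions $E_{\bff\bff}x=\E[\langle x,\bff\rangle\bff]$ and $E_{\bfg\bff}x=\E[\langle x,\bff\rangle\bfg]$ give $E_{\bff\bff}=\sigma^2AA^*$ and $E_{\bfg\bff}=\sigma^2BA^*$.

Take a singular value decomposition $Av_j=s_jx_j$, $A^*x_j=s_jv_j$, where $\{v_j\}$ is an orthonormal basis of $N(A)^{\perp}$. Then $E_{\bfg\bff}{E_{\bff\bff}}^{\dag}\bff_n=X_n\bff$ for the bounded operator
$$
X_nu=\sum_{j\leq n}s_j^{-1}\langle u,x_j\rangle Bv_j.
$$
We have $X_nA=BQ_n$, where $Q_n$ projects onto the span of $\{v_j\}_{j\leq n}$, and $\|BQ_n-B(I-P)\|_2\rightarrow0$. By (\ref{iso}) the limit $\widehat{\bfg}$ exists and $\bfg-\widehat{\bfg}=\wt{BP}\omega$ almost surely. This proves (\ref{ecov}).

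\subsection{Subfields of the complex numbers.}

The field generated by a set $S\subseteq\C$ consists of the values, at points of $S^k$ with $k\in\N$, of the countably many rational functions with rational coefficients. It is $\sigma$-compact if $S$ is. Thus every thin distribution is carried by a $\sigma$-compact field that does not contain $\R$.

\begin{lem}
\label{field}
Let $F\subseteq\C$ be a $\sigma$-compact field that does not contain $\R$. Every finite-dimensional $F$-linear subspace of $\C$ has zero area. So does the set $Z$ of numbers that are algebraic over $F$. $\hfill\Box$
\end{lem}

{\bf Proof}\quad Suppose that a finite-dimensional $F$-subspace $W$ has positive area. Enlarging $W$ if necessary, take a basis $b_1=1,b_2,\ldots,b_n$. For some compact $F_0\subseteq F$ the set $W_0=\sum_ib_iF_0$ has positive area, and so $W_0-W_0$ contains a disc about the origin. Therefore $W=\C$. The first coordinate map $\phi:\C\rightarrow F$ is $\Q$-linear and bounded on this disc, and hence continuous. It fixes $\Q$ and so it fixes $\R$. This gives the contradiction $\R\subseteq F$.

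The set $Z_d$ of numbers of degree at most $d$ over $F$ is $\sigma$-compact. If it has positive area then every complex number is a rational multiple of an element of $Z_d-Z_d$ and so has degree at most $d^2$. Choose $\theta$ of maximal degree. The primitive element theorem gives $F(\theta,z)=F(\theta)$ for every $z\in\C$. Thus $\C=F(\theta)$, contrary to the first assertion. $\hfill\Box$

\subsection{Measures with dominated marginals.}

\begin{lem}
\label{marg}
Let $\Gamma\subseteq\C^k$ be compact, let $\phi_0,\ldots,\phi_k:\Gamma\rightarrow\C$ be continuous, and let $m_0,\ldots,m_k$ be Borel probability measures on $\C$. At least one of the following holds.
\begin{enumerate}
\item[(a)] There is a non-zero positive measure $\tau$ on $\Gamma$ with $\tau\circ\phi_i^{-1}\leq m_i$ for all $i$.
\item[(b)] There are Borel sets $N_i$ with $m_i(N_i)=0$ and $\Gamma=\bigcup_i\phi_i^{-1}(N_i)$. $\hfill\Box$
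\end{enumerate}
\end{lem}

{\bf Proof}\quad For $u\in C(\Gamma,\R)$ let $q(u)$ be the infimum of $\sum_i\int w_i\,dm_i$ over all bounded Borel functions $w_i\geq0$ with $\sum_iw_i\circ\phi_i\geq u$. The functional $q$ is finite, non-negative and sublinear, and $q(u)=0$ when $u\leq0$.

If $q(1)>0$ the Hahn--Banach theorem gives a linear functional $\Lambda\leq q$ with $\Lambda(1)=q(1)$. It is positive and so is represented by a non-zero measure $\tau$. For bounded continuous $w\geq0$ we have $\Lambda(w\circ\phi_i)\leq\int w\,dm_i$, which gives (a).

If $q(1)=0$ choose $w_{i,n}\geq0$ with $\sum_iw_{i,n}\circ\phi_i\geq1$ and $\sum_i\int w_{i,n}\,dm_i\leq2^{-n}$. The sets $N_i=\{z\mid\sum_nw_{i,n}(z)=\infty\}$ satisfy (b). $\hfill\Box$

\section{The admissible filters}
\label{af}

\subsection{Existence of an optimal filter.}

\begin{lem}
\label{exist}
The outputs $X\bff$ of admissible filters form a closed subspace of $L^2(\Omega,K)$. Every admissible filter has an admissible restriction which is Borel measurable on a $\sigma$-compact domain. $\hfill\Box$
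\end{lem}

{\bf Proof}\quad A linear combination of two admissible filters is admissible on the intersection of their domains. Suppose that $X_n\bff$ converges in $L^2(\Omega,K)$. Passing to a subsequence we may assume almost sure convergence. Define $Xu=\lim X_nu$ on the subspace of $\bigcap_nD(X_n)$ where the limit exists. Then $X$ is admissible and $X\bff$ is the required limit.

If $X$ is admissible, Lusin's theorem gives compact sets in $\Omega$, with union of probability one, on each of which $(\bff,X\bff)$ is defined and continuous. The linear span of their images is a $\sigma$-compact subspace of the graph of $X$. It is the graph of an admissible restriction, under which the inverse image of every closed set is $\sigma$-compact. $\hfill\Box$

By the projection theorem $\Elin$ is attained and the optimal output is unique. Since $\widehat{\bfg}$ is a limit of outputs of bounded filters it is itself an admissible output. Hence $\Elin\leq\Ecov$.

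\subsection{Linear functionals of the input.}

\begin{lem}
\label{incl}
We have $c_{00}\subseteq\Kn\subseteq\ell^2$. $\hfill\Box$
\end{lem}

{\bf Proof}\quad Since $\nu$ is not a point mass, Fubini's theorem shows that every set of probability one contains two sequences which differ in the $j$th coordinate only. Thus $e_j\in\Kn$. For each $b\in\ell^2$ the subspace on which $\sum_jb_jx_j$ converges is full. If $a\in\Kn$ then $\sum_jb_ja_j$ converges for all $b\in\ell^2$, and so $a\in\ell^2$ by the uniform boundedness principle. $\hfill\Box$

The next lemma shows that a formula which holds almost surely for a linear functional also determines the functional at every point of the kernel.

\begin{lem}
\label{repr}
Let $D$ be a full subspace and let $h:D\rightarrow\C$ be linear, $\mu$-measurable and square-integrable. There are $\beta\in\C$ and $b\in\ell^2$ such that
\begin{equation}
\label{series}
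h(\omega)=\beta+\sum_jb_j\omega_j
\end{equation}
almost surely, and $h(a)=\sum_jb_ja_j$ for every $a\in\Kn$. $\hfill\Box$
\end{lem}

{\bf Proof}\quad By Lemma~\ref{incl} we may put $b_j=h(e_j)$. Let $\beta=\E[h]$. The function $h(\omega)-\sum_{j\leq n}b_j\omega_j$, extended by zero outside $D$, does not depend on the first $n$ coordinates. Fubini's theorem therefore gives
$$
\E[h\mid\omega_1,\ldots,\omega_n]=\beta+\sum_{j\leq n}b_j\omega_j.
$$
The martingale convergence theorem shows that $b\in\ell^2$ and that (\ref{series}) holds.

Let $S$ be the set of $\omega\in D$ for which (\ref{series}) holds and the empirical measures $n^{-1}\sum_{j\leq n}\delta_{\omega_j}$ converge weakly to $\nu$. Then $\mu(S)=1$. If $a\in\Kn$ we can write $a=\sum_{i=1}^kc_i\omega^{(i)}$ with $\omega^{(i)}\in S$, and so
$$
h(a)=\beta\sum_ic_i+\sum_jb_ja_j.
$$
It remains to show that $\beta\sum_ic_i=0$. The empirical measures of the vectors $(\omega^{(1)}_j,\ldots,\omega^{(k)}_j)\in\C^k$ are tight because their marginals converge. Let $\tau$ be a weak limit point. Every marginal of $\tau$ equals $\nu$, and since $a_j\rightarrow0$ we have
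$$
\int\min\Big\{1,\Big|\sum_ic_iz_i\Big|\Big\}\,\tau(dz)=\lim_{n\rightarrow\infty}\frac1n\sum_{j\leq n}\min\{1,|a_j|\}=0.
$$
An infinite independent sample from $\tau$ produces $k$ random sequences $v^{(1)},\ldots,v^{(k)}$, each with distribution $\mu$. Almost surely they all lie in $S$ and $\sum_ic_iv^{(i)}=0$. Applying $h$ and using (\ref{series}) gives $\beta\sum_ic_i=0$. $\hfill\Box$

\section{The kernel of the input distribution}
\label{kid}

In this section we prove Theorem~\ref{kernel}.

\subsection{Thick distributions.}
\label{thick}

A full subspace almost surely contains any linear combination of random inputs, however those inputs depend on one another. We shall choose the dependence so that the combination has a smooth distribution. The first step converts the algebraic hypothesis into a metric one.

\begin{lem}
\label{frost}
If $\nu$ is thick there are $k\in\N$, $M<\infty$ and a probability measure $\tau$ on $\C^k$ such that every marginal of $\tau$ is at most $M\nu$ and every ball of radius $t$ has measure at most $Mt$. $\hfill\Box$
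\end{lem}

{\bf Proof}\quad For $k,n\in\N$ and $r=r_1/r_2$ with $r_1,r_2\in\Q[z_1,\ldots,z_k]$ consider the compact set
$$
\Gamma=\{z\in\C^k\mid |z|\leq n,\ |r_2(z)|\geq1/n,\ r(z)\in[0,1]\}.
$$
Apply Lemma~\ref{marg} with $\phi_0=r$ and $m_0$ equal to Lebesgue measure on $[0,1]$, and with $\phi_i(z)=z_i$ and $m_i=\nu$ for $1\leq i\leq k$.

Suppose that alternative (b) holds in each of these countably many cases. Choose a $\sigma$-compact set $S$ with $\nu(S)=1$ that avoids all the resulting sets $N_i$ with $i\geq1$, and let $F$ be the field generated by $S$. Each element of $F\cap[0,1]$ has the form $r(z)$ with $z\in\Gamma\cap S^k$ in one of the cases, and so lies in the corresponding set $N_0$. Hence $F\cap[0,1]$ has zero length. As $F$ is Borel and $\nu(F)=1$, this contradicts thickness.

Therefore alternative (a) provides a measure $\tau$ in at least one case. The function $r$ is Lipschitz on $\Gamma$ because
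$$
|r(z)-r(z')|\leq n^2|r_1(z)r_2(z')-r_1(z')r_2(z)|.
$$
It maps the part of $\Gamma$ in a ball of radius $t$ into an interval of length at most a constant times $t$. Since $\tau\circ r^{-1}\leq m_0$, the same bound holds for the measure of the ball. Now divide $\tau$ by its total mass. $\hfill\Box$

\begin{lem}
\label{couple}
Let $\nu$ be thick and let $\rho$ be a bounded, even, Borel probability density on $\C$ with bounded support. Some finite linear combination, with constant coefficients, of random variables with distribution $\nu$ has density $\rho$. $\hfill\Box$
\end{lem}

{\bf Proof}\quad Take $\tau$ from Lemma~\ref{frost}, put $m=3k$ and let $\tau_1=\tau\otimes\tau\otimes\tau$ on $\C^m$. A ball of radius $t$ has $\tau_1$-measure at most $M^3t^3$ and so
$$
I=\iint|z-z'|^{-2}\,\tau_1(dz)\,\tau_1(dz')<\infty.
$$
For $c\in\C^m$ let $\chi_c$ be the characteristic function, on $\C=\R^2$, of $c\cdot z=\sum_ic_iz_i$ under $\tau_1$. Average over independent standard complex Gaussian coefficients $c_i$ and integrate with respect to area. This gives
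$$
\E_c\int_{\C}|\chi_c(s)|^2\,ds=\iint\!\int_{\C}e^{-|s|^2|z-z'|^2/4}\,ds\,\tau_1(dz)\,\tau_1(dz')=4\pi I.
$$
By Plancherel's theorem we can fix $c$ so that $c\cdot z$ has a square-integrable density $w$. Under $\tau_1\otimes\tau_1$ the variable $c\cdot(z-z')$ has the density $q(u)=\int w(u+v)w(v)\,dv$, which is continuous and even with $q(0)>0$. After multiplying $c$ by a large constant we may assume that $q$ is bounded away from zero on the support of $\rho$.

Let $(\zeta,\zeta')$ have the distribution
$$
\frac{\rho}{q}\big(c\cdot(z-z')\big)\,\tau_1(dz)\,\tau_1(dz'),
$$
where the ratio is taken to be zero wherever $\rho$ vanishes. Then $c\cdot(\zeta-\zeta')$ has density $\rho$. Because $\rho/q$ is even, $\zeta_i$ and $\zeta_i'$ have a common distribution $\alpha_i$. Because it is bounded, there is an integer $N\geq2$ with $\alpha_i\leq N\nu$ for all $i$.

Finally we correct the marginals. Write $\nu=N^{-1}\alpha_i+(1-N^{-1})\beta_i$, where $\beta_i$ is a probability measure. Take $\eta_i$ with distribution $\beta_i$ and $J$ uniform on $\{1,\ldots,N\}$, independent of each other and of $(\zeta,\zeta')$. For $1\leq n\leq N$ define
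$$
(\xi_{i,n},\xi'_{i,n})=\begin{cases}(\zeta_i,\zeta'_i)&\mbox{if }J=n,\\ (\eta_i,\eta_i)&\mbox{otherwise.}\end{cases}
$$
Each $\xi_{i,n}$ and each $\xi'_{i,n}$ has distribution $\nu$, and $\sum_{i,n}c_i(\xi_{i,n}-\xi'_{i,n})=c\cdot(\zeta-\zeta')$. $\hfill\Box$

\begin{lem}
\label{ell2}
If $\nu$ is thick then $\Kn=\ell^2$. $\hfill\Box$
\end{lem}

{\bf Proof}\quad By Lemma~\ref{incl} it is enough to show that every $\sigma$-compact full subspace $L$ contains $\ell^2$. Choose a smooth, even, compactly supported function $\psi\geq0$ on $\C$ with $\int\psi^2=1$. Lemma~\ref{couple} gives a random vector $(\xi_1,\ldots,\xi_k)$ with marginals $\nu$ such that $\sum_ic_i\xi_i$ has density $\psi^2$. An infinite independent sample of this vector produces $k$ random sequences with distribution $\mu$. They lie in $L$ almost surely, and so does their linear combination. Thus $\lambda(L)=1$, where $\lambda$ is the product measure on $\Omega$ whose factors have density $\psi^2$.

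Let $a\in\ell^2$, let $\lambda_a$ be the translate of $\lambda$ by $a$, and put $\kappa=\|\nabla\psi\|_{L^2}$. The numbers $\gamma_j=\int\psi(z)\psi(z-a_j)\,dz$ lie in $[0,1]$ and satisfy
$$
2(1-\gamma_j)=\|\psi-\psi(\cdot-a_j)\|_{L^2}^2\leq\kappa^2|a_j|^2.
$$
For $\Psi=\prod_{j\leq n}\psi(x_j)$ and $\Psi_a=\prod_{j\leq n}\psi(x_j-a_j)$ the Cauchy--Schwarz inequality gives
$$
\tfrac12\|\Psi^2-\Psi_a^2\|_{L^1}\leq\|\Psi-\Psi_a\|_{L^2}=\Big(2-2\prod_{j\leq n}\gamma_j\Big)^{1/2}\leq\kappa\|a\|.
$$
Hence $|\lambda(W)-\lambda_a(W)|\leq\kappa\|a\|$ for every cylinder set $W$, and so for every Borel set by the monotone class theorem. If $\kappa\|a\|<1$ then $\lambda_a(L)>0$. Since $\lambda(L)=1$ there is some $x\in L$ with $x+a\in L$, and so $a\in L$. By scaling, $\ell^2\subseteq L$. $\hfill\Box$

\subsection{Thin distributions.}

Let $U$ be the shift on $\Omega$ given by $(Ux)_j=x_{j+1}$.

\begin{lem}
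\label{thin}
If $\nu$ is thin there is a set $Z\subseteq\C$ of zero area such that, for every polynomial $p$ with no root in $Z$, the equation $p(U)x=0$ has no non-zero solution in $\Kn$. In particular $\Kn\neq\ell^2$. $\hfill\Box$
\end{lem}

{\bf Proof}\quad Let $F$ be a $\sigma$-compact field that carries $\nu$ and does not contain $\R$, and let $Z$ be as in Lemma~\ref{field}. The complex linear span $L$ of $F^{\N}$ is full and invariant under $U$. The coordinates of any one element of $L$ lie in a finite-dimensional $F$-subspace of $\C$. Therefore $u_z\in L$ only if $z\in Z$.

The solutions of $p(U)x=0$ in $L$ form a finite-dimensional $U$-invariant space. If this space is non-zero it contains an eigenvector of $U$, which must be a multiple of $u_z$ for a root $z$ of $p$. Then $z\in Z$. This proves the first assertion. For the second, note that $u_z\in\ell^2\setminus L$ when $|z|<1$ and $z\notin Z$. $\hfill\Box$

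\subsection{The characterization of the kernel.}

{\bf Proof of Theorem~\ref{kernel}}\quad Lemmas~\ref{ell2} and~\ref{thin} show that (i) and (iii) are equivalent. Lemma~\ref{couple} shows that (i) implies (ii). If $\nu$ is thin then, with $F$ as above, any combination $\sum_ic_i\xi_i$ lies almost surely in $\sum_ic_iF$. This set has zero area by Lemma~\ref{field}, and so (ii) fails.

Now let $\nu$ be discrete and suppose that $a\in\Kn$ has infinite support $J$. For each $k$ choose a finite set $W_k$ with $\nu(W_k)>1-1/k$. Let $S$ be the set of $\omega$ such that, for every $k$, the indices $j\in J$ with $\omega_j\notin W_k$ have a limiting frequency in $J$ less than $1/k$. By the law of large numbers $\mu(S)=1$, and so $a=\sum_{i=1}^kc_i\omega^{(i)}$ for some $k$ and some $\omega^{(i)}\in S$. For infinitely many $j\in J$ all $k$ numbers $\omega_j^{(i)}$ lie in $W_k$. Hence $a$ takes some non-zero value infinitely often, which contradicts $a\in\ell^2$. Together with Lemma~\ref{incl} this gives $\Kn=c_{00}$. $\hfill\Box$

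\section{Solution of the estimation problem}
\label{sol}

{\bf Proof of Theorem~\ref{formula}}\quad Let $X$ be admissible and let $y\in K$. Apply Lemma~\ref{repr} to
$$
h(x)=\langle\wt Bx-X\wt Ax,y\rangle\quad\mbox{on}\quad D=\{x\in D(\wt A)\cap D(\wt B)\mid\wt Ax\in D(X)\}.
$$
For $a\in\Kn\cap N(A)$ we obtain $\langle a,\overline b\rangle=h(a)=\langle a,B^*y\rangle$. Thus $R\overline b=RB^*y$, and (\ref{series}) gives
$$
\E[|\langle\bfg-X\bff,y\rangle|^2]=|\beta|^2+\sigma^2\|b\|^2\geq\sigma^2\|RB^*y\|^2.
$$
Sum over an orthonormal basis of the closure of the range of $B$. Bessel's inequality yields $\E[\|\bfg-X\bff\|^2]\geq\sigma^2\|RB^*\|_2^2$, which is (\ref{elin}).

Suppose that $N(\wt A)$ is finite dimensional. Choose a full subspace $L$ for which $L\cap N(\wt A)$ has least dimension. The intersection of two full subspaces is full, and so $L\cap N(\wt A)$ lies in every full subspace. By Lemma~\ref{incl} it is contained in $\Kn\cap N(A)$. The operator $C=B(I-R)$ vanishes there. Hence the rule
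$$
X(\wt Ax)=\wt Cx\qquad\mbox{for }x\in L\cap D(\wt A)\cap D(\wt C)
$$
gives a well-defined admissible filter. Its error is $\sigma^2\|BR\|_2^2$ by (\ref{iso}). For a moving average, $N(\wt{A_p})$ lies in the $d$-dimensional solution space of $p(U)x=0$. $\hfill\Box$

\medskip

{\bf Proof of Theorem~\ref{main}}\quad If $\nu$ is thick then $\Kn=\ell^2$ and so $R=P$. Now (\ref{ecov}) and (\ref{elin}) show that $\widehat{\bfg}$ is an optimal output, and it is the only one by Lemma~\ref{exist}. This proves (a).

Let $\nu$ be thin and take $Z$ from Lemma~\ref{thin}. If $p$ has no root in $Z$ then $\Kn\cap N(A_p)=\{0\}$, and Theorem~\ref{formula} gives $\Elin(A_p,B)=0$.

Choose distinct points $z_n\notin Z$ in the open unit disc with $z_n\rightarrow0$. Let $P_n$ be the projection onto $N(A_p)$ for $p(z)=\prod_{i\leq n}(z-z_i)$. These null spaces increase with $n$, and their union contains every $u_{z_n}$. If $a\in\ell^2$ is orthogonal to the union then $\sum_j\overline{a_j}z^{j-1}$ vanishes at every $z_n$, and so $a=0$. Thus $P_n\rightarrow I$ strongly and
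$$
\sigma^2\|BP_n\|_2^2\rightarrow\sigma^2\|B\|_2^2=\E[\|\bfg\|^2].
$$
Lastly take $p(z)=z-z_1$, $K=\C$ and $Bx=\langle x,u_{z_1}\rangle$. Then $\bfg\neq0$ and $A_pB^*=0$, so that $E_{\bfg\bff}=0$, while $\Elin(A_p,B)=0$. This proves (b). $\hfill\Box$

\medskip

A filter that improves on the covariance estimate cannot be closed. Indeed, if $X$ is closed and admissible then its adjoint, taken relative to the closure of $D(X)$, is densely defined. For $y\in D(X^*)$ we have
$$
\E[|\langle\bfg-X\bff,y\rangle|^2]=\sigma^2\|B^*y-A^*X^*y\|^2\geq\sigma^2\|PB^*y\|^2.
$$
The inequality between the outer terms extends to all $y$ by continuity, and summation gives $\E[\|\bfg-X\bff\|^2]\geq\Ecov$. This explains why the dichotomy does not arise among the closed operators sought in \cite{ht}.

\section{Practical tests for thickness}
\label{tests}

Suppose that $\nu$ dominates a non-zero measure which gives every disc of radius $t$ mass at most $Ct^s$, for some $s>0$. Then every Borel set that carries $\nu$ has Hausdorff dimension at least $s$, and $\nu$ is thick by the theorem of Edgar and Miller quoted in Section~\ref{pw}. This covers the Cantor distribution and every distribution with an absolutely continuous part on $\R$ or $\C$.

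In the other direction, suppose that $\nu$ is carried by a compact set $S$ such that every power $S^k$ has Hausdorff dimension zero. Rational functions are locally Lipschitz, and so the field generated by $S$ has dimension zero. Hence $\nu$ is thin.

Between these two tests the dimension of $\nu$ does not decide the question.

\begin{exa}
{\rm {\em A thick distribution of Hausdorff dimension zero.} Let $\epsilon_n$ be independent fair signs and let $I_m=\{n\mid m!\leq n<(m+1)!\}$. Let $\nu_0$ and $\nu_1$ be the distributions of $\sum\epsilon_n2^{-n}$, summed over the blocks $I_m$ with $m$ even and with $m$ odd respectively. For each omitted block $I_m$ the support is covered by $2^{m!}$ intervals of length $4\cdot2^{-(m+1)!}$. By the second test $\nu_0$ and $\nu_1$ are thin, although they have no atoms.

The mixture $(\nu_0+\nu_1)/2$ has a support of dimension zero. A Borel field that carries the mixture also carries $\nu_0*\nu_1$, which is uniform on $[-1,1]$, and so contains $\R$ by the theorem of Steinhaus. Thus the mixture is thick.} $\hfill\Box$
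\end{exa}

\begin{exa}
{\rm {\em A thin distribution of information dimension one.} List as $(l_m,T_m)$, in order of increasing $l$, all pairs $(l,T)$ where $T\subseteq\{0,1\}^l$ has at most $l$ elements. Let $d_n$ be independent fair binary digits and let $G_m$ be the event $(d_{1!},d_{2!},\ldots,d_{l_m!})\in T_m$. When $G_m$ occurs, replace the digits with $m!<n<(m+1)!$ by zero. Let $\xi$ be the number with the resulting binary expansion and let $S$ be its compact range.

The probability of $G_m$ is at most $l_m2^{-l_m}$, which tends to zero. Conditioning on all the digits $d_{m!}$ shows that the first $n$ digits of $\xi$ have entropy $n-o(n)$ bits. Thus $\xi$ has information dimension one.

On the other hand any $k$ digit sequences lie together in infinitely many of the events $G_m$. For a given $m$ the corresponding points of $S^k$ are covered by $2^{k\cdot m!}$ cubes of side $2\cdot2^{-(m+1)!}$. Since $\sum_m2^{k\cdot m!-s(m+1)!}<\infty$ for every $s>0$, the set $S^k$ has dimension zero. The second test shows that $\xi-\E[\xi]$ has a thin distribution.} $\hfill\Box$
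\end{exa}

\section{A hypothetical example}
\label{he}

In the example of \cite{ht} one observes multiples of $\omega_k+\omega_{k+1}$. The null space is then trivial and the covariance estimate is exact. We change the ratio of the two coefficients and define $\bff,\bfg\in L^2(\Omega,\ell^2)$ by
$$
f_k=(\omega_k+2\omega_{k+1})/k\quad\mbox{and}\quad g_k=\omega_k/k.
$$
Here $p(z)=1+2z$ and $N(A_p)$ is spanned by $u=(1,-1/2,1/4,\ldots)$. By (\ref{ecov}),
$$
\Ecov=\sigma^2\frac{\|Bu\|^2}{\|u\|^2}=3\sigma^2\sum_{k=1}^{\infty}\frac{1}{4^kk^2}\approx0.803\,\sigma^2.
$$
This is nearly half of $\E[\|\bfg\|^2]=\pi^2\sigma^2/6$. We compare three inputs.

First let the coefficients be uniform on $[-1,1]$, as in \cite{ht}. The distribution is thick, and so no admissible filter has an error below $\Ecov$.

Next let the coefficients be random signs. Then $\Elin=0$ by Theorems~\ref{kernel} and~\ref{formula}, and the filter can be written down. Let $L$ be the linear space of sequences that take only finitely many values. Given $v=\wt{A_p}x$ with $x\in L$, compute
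$$
y_1=0,\qquad y_{k+1}=(kv_k-y_k)/2.
$$
Then $y=x-x_1u$. Since $u\notin L$ there is exactly one number $t$ for which $y+tu\in L$, and it depends linearly on $v$. The operator $Xv=\wt B(y+tu)$ satisfies $X\bff=\bfg$. The same operator works for uniform coefficients that have been rounded to any fixed number of binary places.

Finally let each coefficient have the Cantor-type distribution of $\sum_n\epsilon_n5^{-n}$. The distance between two distinct points of the support lies in $5^{-n}[3/2,5/2]$ for some $n$. The ratio of two such distances lies in $5^m[3/5,5/3]$ for some integer $m$, and so it never equals $2$. Consequently the single number $\omega_k+2\omega_{k+1}$ determines $\omega_k$, and a non-linear filter recovers $\bfg$ exactly. However the distribution is thick, by the first test with $s=\log2/\log5$. Every admissible linear filter therefore has error at least $\Ecov$. The observation determines the input in both of the last two cases, but only for the random signs can the recovery be made linear.

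\section{Conclusions and future research}

For systems driven by independent, identically distributed coefficients we have found exactly when the covariance formula is optimal, for every system, among all linear operators. A thick input distribution admits no improvement. A thin one admits exact linear inversion of almost every moving average. The improved filters are Borel measurable but not closed, and they use the observation to infinite precision. The result concerns what linearity alone implies and is not a numerical method.

Two questions remain for thin distributions. We have computed $\Kn$ only in the discrete case, and we have computed $\Elin$ only when $\wt A$ has a finite-dimensional null space. It would also be interesting to find the corresponding criterion for vector-valued or dependent coefficients.

\end{document}
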